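# Thermodynamically rational decisions can require an analog memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observable Szilárd engine with three chambers is constructed whose net work output, at temperature ratio $\tau=2$, is exactly maximal only if the observer's memory has a continuum of states. At nearby ratios finitely many states suffice, but their number diverges as $\tau\to2$ from either side. At every $\tau>1$, there are engines with at most nine chambers whose exact optimum needs about half as many memory states as there are observation outcomes.

---

An agent that acts on data must settle how many distinctions are worth keeping. Information engines [1] make this a question of physics. Writing a memory costs work, using it yields work, and a thermodynamically rational observer maximizes the difference [2,3]. The resulting optimization is the Information Bottleneck [4], with the ratio $\tau$ of two temperatures as its trade-off parameter.

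Daimer and Still [5,6] analyzed a binary decision in which each observation is either conclusive or useless. Their rational observer uses one, two or three memory states. The number grows with $\tau$, and the step from two to three always occurs at $\tau=2$. They conclude that the thermodynamic value of information sets the appropriate complexity of a memory. How far does this picture extend? If a decision has few options and $\tau$ is modest, is a small memory always rational?

Earlier results leave room for this hope. With $n$ observation outcomes, $n$ memory states suffice [7,8]. The variant with a fixed information budget can need $n+1$ states [9], though not for $n=2$ [10]. In the examples of [9], however, the hidden variable has as many values as the observable. Hirche and Winter [11] showed that the memory needed to come within a fixed tolerance of the optimum is bounded in terms of the hidden variable alone. In related estimation and coding problems, even the exact optimum tends to be discrete [12] and to have few atoms [13,14]. Continuous optimal memories are familiar when the hidden variable is itself continuous [15].

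Here we show that the picture fails for the exact optimum as soon as there are three options. An explicit engine forces a continuum of memory states at $\tau=2$, and infinitely many transitions accumulate at this ratio from both sides. We then show that the bound of $n$ states is tight up to a factor of two, asymptotically in $n$, at every $\tau>1$ and with at most nine options.

***Decisions and Szilárd engines with several chambers.*** A single particle occupies one of $N$ chambers, labeled $u$. The observer sees only its horizontal position $x$, which determines a point $r=p(\cdot|x)$ of the probability simplex $\Delta_N$. A decision problem is specified by the distribution $P$ of $r$. The divider construction of [5] extends to any $P$: stack the chambers in a unit container, giving chamber $u$ the height $r_u(x)$ above $x$. Separate pieces of one chamber are joined by channels of negligible volume.

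The observer writes a memory state $m$, drawn from $p(m|x)$, at temperature $T_M$. This state carries the *inference* $\theta=p(\cdot|m)\in\Delta_N$. Work is extracted at temperature $T$ by moving the dividers until chamber $u$ has volume $\theta_u$. In units of $kT_M$, the ideal net output is [2]

$$W=\tau I[M,U]-I[M,X],\qquad \tau=T/T_M>1. \tag{1}$$

A memory is *rational* if it maximizes $W$. We call the distribution of $\theta$ its *inference distribution*. Let $K(\tau)$ be the least number of states of a rational memory, with $K(\tau)=\infty$ if no finite memory is rational. Throughout, $\theta^{s}=\prod_u\theta_u^{s_u}$ and $0^0=1$.

***The problem considered.*** Take $N=3$. Let $b(a)=2+(2a-1)^2$ on $[0,1]$, with $b=0$ elsewhere, and define

$$\varphi(\theta)=\int_0^1 b(a)\,\theta_1^{a}\theta_2^{1-a}\,da,\qquad c(s)=2b(s)+2b(s-1)-(b*b)(s), \tag{2}$$

where $*$ denotes convolution.

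The function $c$ is positive on $[0,2]$. Since $c(s)=c(2-s)$, it suffices to check $s\le1$. Put $y=2s-1$. The Cauchy–Schwarz inequality gives

$$(b*b)(s)\le\int_0^s b^2=2(1+y)+\tfrac23(1+y^3)+\tfrac1{10}(1+y^5).$$

Using $y^3,y^5\le y^2$, we find $c(s)\ge\frac{37}{30}(1+y^2)-2y\ge\frac7{30}$.

There are two kinds of observation. The first rules out chamber 3, and the second gives it probability $1/2$. Both carry a graded hint about the other two chambers. Let $w$ be the positive measure with

$$\begin{aligned}&\text{density } c(s) &&\text{on } r=\left(\tfrac s2,\,1-\tfrac s2,\,0\right), && 0\le s\le2,\\ &\text{density } 2b(a) &&\text{on } r=\left(\tfrac a2,\,\tfrac{1-a}2,\,\tfrac12\right), && 0\le a\le1.\end{aligned} \tag{3}$$

These densities complete a square. For every $\theta\in\Delta_3$,

$$\int\theta^{2r}\,w(dr)=2(\theta_1+\theta_2)\varphi-\varphi^2+2\theta_3\varphi=1-(1-\varphi)^2. \tag{4}$$

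A point with $\varphi=1$ has $\theta_1\theta_2>0$, and it is determined by $\zeta=\ln(\theta_1/\theta_2)$:

$$\theta(\zeta)=\frac{\left(e^\zeta,\;1,\;g(\zeta)-1-e^\zeta\right)}{g(\zeta)},\qquad g(\zeta)=\int_0^1b(a)e^{a\zeta}\,da. \tag{5}$$

Jensen's inequality gives $g(\zeta)\ge\frac73e^{\zeta/2}$, and $2\cosh\frac12<\frac73$. The arc $\Gamma=\{\theta(\zeta):|\zeta|\le1\}$ therefore lies in the interior of $\Delta_3$.

Choose any probability measure $\mu$ on $\Gamma$, for instance the one that is uniform in $\zeta$. Our decision problem is

$$P_\mu(dr)=w(dr)\int\theta^{2r}\,\mu(d\theta). \tag{6}$$

It is normalized because of Eq. (4).

***Thermodynamic rationality.*** We first recall a test for rationality that holds for any problem. It combines the variational form of the bottleneck [4,8] with Lindsay's optimality condition for mixture likelihoods [16]. For a probability measure $\nu$ on $\Delta_N$, set

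$$Z_\nu(r)=\int\theta^{\tau r}\,\nu(d\theta),\qquad J(\nu)=\int\ln Z_\nu\,dP\le0. \tag{7}$$

For each $r$, $Z_\nu(r)$ is weakly continuous in $\nu$. By Fatou's lemma, $J$ is upper semicontinuous, so it attains its maximum.

A memory with inference distribution $\nu$ satisfies $H[U|M]=-\langle\ln\theta^{r}\rangle$. By data processing, it also satisfies $I[M,X]\ge\langle D[p(d\theta|x)\|\nu]\rangle$, where $D$ is relative entropy. The Gibbs variational principle then gives

$$W\le\tau H[U]+J(\nu).$$

Conversely, take any $\nu$ with $J(\nu)>-\infty$, and let the memory store a point of $\Delta_N$ drawn from

$$p(d\theta|x)=\theta^{\tau r}\,\nu(d\theta)/Z_\nu(r). \tag{8}$$

For this memory, $H[U|M]\le-\langle\ln\theta^r\rangle$ and $I[M,X]\le\langle D[p(d\theta|x)\|\nu]\rangle$. Hence $W\ge\tau H[U]+J(\nu)$. It follows that the inference distribution of every rational memory maximizes $J$, and that $K(\tau)$ is the least support size of a maximizer.

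A measure $\nu$ with $J(\nu)>-\infty$ is a maximizer if and only if

$$F_\nu(\theta):=\int\theta^{\tau r}\,\frac{P(dr)}{Z_\nu(r)}\le1\qquad\text{for all }\theta\in\Delta_N. \tag{9}$$

Necessity follows by differentiating $J((1-\epsilon)\nu+\epsilon\delta_\theta)$ at $\epsilon=0^+$, using monotone convergence. Sufficiency follows from Jensen's inequality:

$$J(\nu')-J(\nu)\le\ln\int\frac{Z_{\nu'}}{Z_\nu}\,dP=\ln\int F_\nu\,d\nu'\le0. \tag{10}$$

Equality in Eq. (10) has two consequences. Every maximizer $\nu'$ has $Z_{\nu'}=Z_\nu$ for $P$-almost all $r$, and it is carried by the *contact set* $\{F_\nu=1\}$. Evaluating Eq. (9) at the center of the simplex shows that $P/Z_\nu$ has finite mass. Thus $F_\nu$ is continuous and the contact set is compact.

Now apply the test to $P_\mu$ at $\tau=2$. By construction $P_\mu/Z_\mu=w$, so $F_\mu=1-(1-\varphi)^2\le1$ and $\mu$ is a maximizer. Any other maximizer $\nu$ is carried by the curve $\varphi=1$. Observations of the first kind force

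$$\int e^{s\zeta}\,\theta_2^2\,d\nu=\int e^{s\zeta}\,\theta_2^2\,d\mu$$

for almost all $s\in(0,2)$, and by continuity for all of them. A measure is determined by its Laplace transform on an open interval, and $\zeta$ determines the point on the curve. Hence $\nu=\mu$.

*At $\tau=2$, every rational memory for $P_\mu$ has inference distribution $\mu$.* If $\mu$ is uniform in $\zeta$, every memory with finitely or countably many states produces strictly less work than the analog memory of Eq. (8).

***Infinitely many transitions.*** Keep the engine $P_\mu$ fixed and change the temperatures. We claim that *the contact set is finite whenever $\tau>1$ is not an even integer.*

Let $\nu$ be a maximizer at such a $\tau$. By homogeneity, Eq. (9) extends to $F_\nu(\theta)\le(\theta_1+\theta_2+\theta_3)^\tau$ for all $\theta\ge0$. Put $\theta=(e^\zeta,1,z)$, $R=1+e^\zeta$ and $S=R+z$. The inequality becomes

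$$A(\zeta)+z^{\tau/2}B(\zeta)\le S^\tau. \tag{11}$$

Here $A$ and $B$ come from the two kinds of observation. Each is the Laplace transform of a positive integrable density on a bounded interval. They are entire, and positive on the real axis. By the Riemann–Lebesgue lemma and Montel's theorem,

$$A(\zeta+2\pi i\ell)\to0,\qquad B(\zeta+2\pi i\ell)\to0\qquad(\ell\to\infty), \tag{12}$$

locally uniformly in $\zeta$. In particular, $A$ is not a constant multiple of $R^\tau$ on the real axis. Such an identity would extend to $\operatorname{Re}\zeta<0$, where $R^\tau$ is nonzero and has period $2\pi i$.

Since $F_\nu$ vanishes when $\theta_1\theta_2=0$, the coordinates $\zeta$ and $z$ are bounded on the compact contact set. Contacts with $z=0$ solve $A=R^\tau$, so there are finitely many of them by analyticity.

At a contact with $z>0$, both sides of Eq. (11) have the same value and the same derivatives in $z$ and $\zeta$. This gives

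$$A=(R-z)S^{\tau-1},\qquad B=2z^{1-\tau/2}S^{\tau-1}, \tag{13}$$

$$z\left(2\frac{B'}{B}-\frac{A'}{A}\right)=\tau R'-R\frac{A'}{A}. \tag{14}$$

Suppose there are infinitely many such contacts. The function $(R-z)(R+z)^{\tau-1}$ is strictly log-concave for $0<z<R$, so each $\zeta$ accounts for at most two of them. We can therefore choose contacts $(\zeta_j,z_j)$ with distinct $\zeta_j\to\zeta_*$.

The right side of Eq. (14) is not identically zero, because $A$ is not a multiple of $R^\tau$. The bracket on the left is then not identically zero either, since otherwise the right side would vanish at every $\zeta_j$. Thus Eq. (14) defines a meromorphic function $z(\zeta)$ on the complex plane, with $z(\zeta_j)=z_j$ for large $j$.

This function is analytic at $\zeta_*$, because the $z_j$ are bounded. It is positive there, by the second of Eqs. (13), because $0<B(\zeta_*)<\infty$ and $\tau\ne2$. By the identity theorem, Eqs. (13) hold in a complex neighborhood of $\zeta_*$. The logarithm of the modulus of a nonzero meromorphic function is harmonic off a discrete set. The relations

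$$|A|=|2R-S|\,|S|^{\tau-1},\qquad |B|=2|z|^{1-\tau/2}|S|^{\tau-1} \tag{15}$$

therefore extend to the whole plane, apart from a discrete set.

The first relation shows that $z$ has no poles, as $A$ is entire. Together the two relations give

$$|z|^{1-\tau/2}=\left|\frac{B\,(R-z)}{2A}\right|.$$

The right side is the modulus of a meromorphic function, which has integer order at every point. Since $1-\tau/2$ is not an integer, $z$ has no simple zeros.

Now consider the circle of radius 1 around $(2\ell+1)\pi i$. On it, $|R|$ lies between positive constants that do not depend on $\ell$. By Eq. (12) and the first of Eqs. (15), $\min(|S|,|S-2R|)\to0$ uniformly on these circles. If $S$ were close to $2R$, then $z$ would be close to $R$ and $|B|$ would be bounded away from zero, contrary to Eq. (12). Hence $|S|<|R|$ on the circle for large $\ell$.

By Rouché's theorem, $z=S-R$ has as many zeros inside the circle as $R$, counted with multiplicity. That number is one, so $z$ has a simple zero. This contradiction proves the claim.

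Next we show that *$K(\tau)\to\infty$ as $\tau\to2$, if $\mu$ has infinite support.* Otherwise there are $\tau_j\to2$ with maximizers $\nu_j$ of bounded support size. Along a subsequence they converge weakly to a finitely supported $\nu$. For each $r$, $\theta^{\tau_jr}\to\theta^{2r}$ uniformly in $\theta$. Writing the temperature ratio as a subscript, Fatou's lemma gives

$$J_2(\nu)\ge\limsup_j J_{\tau_j}(\nu_j)\ge\lim_j J_{\tau_j}(\mu)=J_2(\mu).$$

The last step holds because $\Gamma$ is compact and lies in the interior of the simplex. Uniqueness at $\tau=2$ forces $\nu=\mu$, a contradiction.

***Finitely many observation outcomes.*** Large memories do not depend on having a continuous observable. Fix $K\ge1$, and let $\mu$ give positive weight to exactly $K$ points $\theta(\zeta_1),\dots,\theta(\zeta_K)$ of $\Gamma$.

We use the Markov–Krein quadrature theorem [17, Ch. II]. Consider $2K$ continuous functions on a compact interval, such that no nontrivial linear combination of them has $2K$ zeros. Their integrals against a positive density can then be reproduced by $K$ distinct interior nodes with positive weights. The functions $e^{\zeta_is}$ and $se^{\zeta_is}$ meet the hypothesis.

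For a positive density $h$, with resulting nodes $s_j$ and weights $h_j$, the error

$$E(\zeta)=\int h(s)e^{s\zeta}\,ds-\sum_{j=1}^Kh_je^{s_j\zeta}$$

has a zero of order at least two at each $\zeta_i$. Moreover,

$$\prod_j\left(\frac{d}{d\zeta}-s_j\right)^2E=\int h(s)\prod_j(s-s_j)^2\,e^{s\zeta}\,ds>0.$$

By Rolle's theorem, $E$ has at most $2K$ real zeros, counted with multiplicity. It therefore has no further zeros and never changes sign. It is positive for large $\zeta$, because the nodes are interior. So $E\ge0$, with equality exactly at the $\zeta_i$.

Replace both densities in Eq. (3) by their quadratures. The resulting measure $w_K$ has $2K$ atoms, and

$$\int\theta^{2r}\,w_K(dr)\le1-(1-\varphi)^2\le1.$$

The left side equals 1 exactly at the $K$ points $\theta(\zeta_i)$. Define the problem $P^{(K)}$ by Eq. (6), with $w_K$ in place of $w$. By Eq. (9), $\mu$ is a maximizer at $\tau=2$, and every maximizer $\nu$ is carried by these $K$ points. The matrix $(e^{s_j\zeta_i})$ is invertible, so the conditions $Z_\nu=Z_\mu$ fix the weights. Thus $\mu$ is the only maximizer: *this problem has $2K$ outcomes and requires exactly $K$ memory states at $\tau=2$.*

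***Other temperature ratios.*** For $\tau>2$, add a fourth chamber of constant height $1-2/\tau$, and scale the other heights by $2/\tau$. This multiplies $I[M,U]$ by $2/\tau$ for every memory. The new engine at ratio $\tau$ has the same $W$ as the old one at ratio 2. Both the analog example and the finite examples carry over.

The range $1<\tau<2$ needs a different idea. We use common observations that confine the observer's inferences to a copy of $\Delta_3$. On this copy, rare observations act as if the temperature ratio were 2.

Take nine chambers: one for each $i\in\{1,2,3\}$, and one for each of the six unordered pairs $ij$, with $i=j$ allowed. Put

$$\alpha=\frac{2(\tau-1)}{\tau}\in(0,1),\qquad \kappa=(1-\alpha)^{2-\tau}\alpha^{2\tau-2},\qquad n_{ij}=2-\delta_{ij}.$$

There is one common observation for each pair $ij$. It assigns probability $1-\alpha$ to chamber $ij$, and $\alpha/2$ to each of chambers $i$ and $j$ (so $\alpha$ to chamber $i$ when $i=j$). For this observation, $\theta^{\tau r}=\theta_{ij}^{2-\tau}(\theta_i\theta_j)^{\tau-1}$. Hölder's inequality and the weighted arithmetic–geometric mean inequality give, on $\Delta_9$,

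$$\sum_{i\le j}\theta_{ij}^{2-\tau}\,(n_{ij}\theta_i\theta_j)^{\tau-1}\le\Big(\sum_{i\le j}\theta_{ij}\Big)^{2-\tau}\Big(\sum_i\theta_i\Big)^{2\tau-2}\le\kappa. \tag{16}$$

Both are equalities exactly at the points $\iota(q)$, $q\in\Delta_3$, with coordinates

$$\theta_{ij}=(1-\alpha)\,n_{ij}\,q_iq_j,\qquad \theta_i=\alpha q_i.$$

Let $\mu$ be the $K$-point measure above, and let $\tilde\mu$ be its image under $\iota$. Give the common observations the probabilities $P^{\rm com}(ij)=n_{ij}\int q_iq_j\,d\mu$, and write $J^{\rm com}$ for their objective (7). Since

$$Z_{\tilde\mu}(ij)=\kappa\,n_{ij}^{2-\tau}\int q_iq_j\,d\mu,$$

the function $F_{\tilde\mu}$ is the left side of Eq. (16) divided by $\kappa$. Hence $\tilde\mu$ maximizes $J^{\rm com}$, and every maximizer is carried by $\iota(\Delta_3)$.

There is one rare observation $\tilde r$ for each of the $2K$ outcomes $r$ of $P^{(K)}$. It assigns probability $(1-\alpha)r_i$ to chamber $ii$ and $\alpha r_i$ to chamber $i$. Then

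$$\iota(q)^{\tau\tilde r}=\kappa\,q^{2r}. \tag{17}$$

Let $P^{\rm rare}$ be the image of $P^{(K)}$ under $r\mapsto\tilde r$, with objective $J^{\rm rare}$. For measures on $\iota(\Delta_3)$, Eq. (17) shows that $J^{\rm rare}$ equals $\ln\kappa$ plus the objective of $P^{(K)}$ at ratio 2. Among such measures, $\tilde\mu$ is therefore its only maximizer.

*For all sufficiently small $\epsilon>0$, the problem $(1-\epsilon)P^{\rm com}+\epsilon P^{\rm rare}$ requires at least $K$ states.* Suppose instead that it has maximizers $\nu_\epsilon$ with fewer than $K$ atoms, along a sequence $\epsilon\to0$. Compare $\nu_\epsilon$ with $\tilde\mu$. Using first $J^{\rm com}(\nu_\epsilon)\le J^{\rm com}(\tilde\mu)$, and then $J^{\rm rare}\le0$, we obtain

$$J^{\rm rare}(\nu_\epsilon)\ge J^{\rm rare}(\tilde\mu),\qquad J^{\rm com}(\nu_\epsilon)\ge J^{\rm com}(\tilde\mu)+\frac{\epsilon}{1-\epsilon}J^{\rm rare}(\tilde\mu).$$

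A weak limit point $\nu$ also has fewer than $K$ atoms. By upper semicontinuity it maximizes $J^{\rm com}$, so it is carried by $\iota(\Delta_3)$. It also satisfies $J^{\rm rare}(\nu)\ge J^{\rm rare}(\tilde\mu)$. Hence $\nu=\tilde\mu$, which has $K$ atoms, a contradiction.

***Summary of results.*** We have proved the following statements about memories that exactly maximize Eq. (1).

1. For every probability measure $\mu$ on $\Gamma$, the three-chamber problem (6) has $\mu$ as its only rational inference distribution at $\tau=2$. In particular, a continuum of states can be necessary. Four chambers can force a continuum at any prescribed $\tau>2$.

2. If $\mu$ has infinite support, the same three-chamber engine has $K(\tau)<\infty$ for every $\tau>1$ that is not an even integer, and $K(\tau)\to\infty$ as $\tau\to2$. Thus $K$ takes infinitely many values on each side of 2. Above 2, making information more valuable reduces the number of states infinitely often.

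3. For every $\tau>1$ and every $K\ge1$, some problem of the size shown below requires at least $K$ memory states.

| Temperature ratio | Chambers | Observation outcomes |
|---|---|---|
| $1<\tau<2$ | 9 | $2K+6$ |
| $\tau=2$ | 3 | $2K$ |
| $\tau>2$ | 4 | $2K$ |

Consider all problems with at most nine chambers and at most $n$ outcomes. By statement 3 and the upper bound of [7,8], the largest number of states they require lies between $\lfloor n/2\rfloor-3$ and $n$, at every $\tau>1$.

***Observers that face a binary decision.*** Three is the least number of chambers that can force a continuum. This follows from the usual analyticity argument [12]. For $N=2$ and a maximizer $\nu$, the function $F_\nu(t,1-t)$ is analytic on $0<t<1$. Either the contact set is countable, or $F_\nu\equiv1$.

In the second case, $(1+e^\zeta)^\tau$ is the Laplace transform of $P/Z_\nu$, viewed as a finite measure in the variable $\tau r_1\in[0,\tau]$. It is therefore entire, which makes $\tau$ an integer. Then $P$ has only $\tau+1$ atoms, and a finite rational memory exists.

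The transition at $\tau=2$ in [5] is an instance of the second case. When at least half of the observations are conclusive, the three outcomes of that problem give $F_\nu=\theta_1^2+2\theta_1\theta_2+\theta_2^2\equiv1$. A continuum of inferences is available, but the conditions $Z_{\nu'}=Z_\nu$ fix only three moments, which two states can match. In Eq. (4), a continuum of inferences is again available, and the observations fix the entire distribution on it.

***Conclusion.*** The number of options and the temperature ratio do not suffice to bound the size of a thermodynamically rational memory. One additional chamber can turn the transition at $\tau=2$ into an accumulation point of transitions, at which the rational memory is analog. With nine chambers, no temperature ratio above one guarantees a small memory.

These statements concern the exact optimum. A memory of bounded size still comes within any fixed tolerance of it [11]. We have not shown that nine chambers are necessary for $\tau<2$, or that a continuum can be forced in that range. It also remains open whether three chambers allow arbitrarily many states at any fixed $\tau<2$.
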